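# Capacity of Remote Classification With Few Features and the Diversity–Multiplexing Tradeoff of Short Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow wireless link forces a remote classifier to work with few features. If the classes are $K$-dimensional subspaces and the number of features lies strictly between $K$ and $2K$, any two classes intersect. We determine the exponent of the number of classes that can then be discerned, with and without class selection. The dimensions are fixed, the data SNR grows, and the target error probability decays as a power of the SNR.

The same argument gives the diversity–multiplexing tradeoff of the i.i.d. Rayleigh channel with $m$ transmit antennas, $n$ receive antennas, receiver channel knowledge and block length $T<m$. This is the range left open by Zheng and Tse and by Elia et al. For all $m$, $n$ and $T<m$, over the real or complex field, the optimal diversity at multiplexing gain $r$ is
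$$\min\{d_{m,n}(u)+T(u-r):\ r\le u\le m-T+rT/m\},$$
where $d_{m,n}$ is the outage curve. Random classes attain the same expression without the upper limit on $u$. This identifies exactly when class selection improves the exponent.

## I. Introduction

In remote classification, a device uploads features of an object and a server returns a label. Lan, Du, Popovski and Huang [1] asked how many subspace classes such a system can discern, and how much is gained by selecting the classes instead of drawing them at random. The link limits the number $N$ of features, but the class dimension $K$ is a property of the data. A slow link therefore leads to $N<2K$. We answer both questions in this regime, in exponent at high data SNR.

### A. Classification and Space-Time Coding

Nokleby, Rodrigues and Calderbank [2] related subspace classification to noncoherent communication, and bounded the tradeoff between the number of random classes and the error exponent. In a chart of the Grassmann manifold, a class is the row space of $[I,X]$, where $X$ is a $K\times(N-K)$ matrix. Observing $n$ samples resembles receiving the codeword $X$ with $n$ antennas. The condition $N<2K$ says that the block is shorter than the number of transmit antennas.

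### B. The Tradeoff for Short Blocks

Zheng and Tse [3] proved that the outage curve is the diversity–multiplexing tradeoff (DMT) when $T\ge m+n-1$. For shorter blocks they gave random-coding and expurgated bounds, which meet the outage curve only above a critical rate. They also treated $T=1$ with $m\le n$. Elia et al. [4] extended the optimality of the outage curve to $T\ge m$, using the nonvanishing determinant property of [5]; see also [6]. To our knowledge, the general case $T<m$ has remained open.

The main missing part is the converse. Counting forces a large code to contain many confusable pairs. However, their error events might overlap so heavily that the error probability lies far below the union bound.

### C. Contributions and Organization

- **Class selection and the DMT:** Theorem 1 gives the optimal exponent of both problems for every $m,n$ and $T<m$.
- **A converse beyond outage:** We show that overlapping error events cannot improve this exponent. One consequence is a straight-line bound, analogous to that of Shannon, Gallager and Berlekamp [7].
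- **Gain from selection:** Theorem 2, a standard random-coding computation, gives the exponent of random classes. Selection helps precisely below an explicit rate.

The converse borrows the pigeonhole argument of the rank-metric Singleton bound [8], Finner's inequality [9], a Calderón–Zygmund stopping time, and the high–low frequency splitting used in incidence geometry [10].

*Organization:* Section II gives the models. Sections III and IV treat selected and random classes, and Section V concludes. Most proofs are in the Appendix.

## II. Models and Metrics

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, of real dimension $b$. The noise amplitude is $\delta\to0$, and $\rho=\delta^{-b}$. Norms are Frobenius norms unless marked otherwise, and $P_W$ is the orthogonal projection onto $W$.

### A. Classification Model

There are $L$ equally likely classes, with orthonormal bases $U_\ell\in\mathbb F^{N\times K}$. The server receives $n$ samples $U_\ell s_a+\delta w_a$ of one class, where all $s_a,w_a$ are independent standard Gaussian vectors. It uses the maximum-likelihood rule. The model of [1] has $\mathbb F=\mathbb R$ and $n=1$. We assume $K<N<2K$ and put
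$$m=K,\qquad T=N-K.$$

### B. Communication Model

As in [1], the link delivers features reliably and its rate fixes $N$. We also study the Rayleigh channel
$$Y=HX+\delta Z. \tag{1}$$
Here $X\in\mathbb F^{m\times T}$ is one of $L$ equally likely codewords, with $\mathbb E\|X\|^2\le1$. The matrices $H\in\mathbb F^{n\times m}$ and $Z$ are independent and standard Gaussian. Only the receiver knows $H$.

### C. Performance Metrics

The $\epsilon$-classification capacity $C^{\rm sel}$ is the largest $L$ for which some choice of classes has error probability $P_e\le\epsilon$.

For $0<r<\min(m,n)$, let $d^{\rm sel}(r)$ be the supremum of the $d$ for which $L\ge\rho^{rT}$ and $P_e\le\rho^{-d}$ are possible along a sequence $\delta\to0$. Define $d^{\rm MIMO}(r)$ likewise for (1). Define $d^{\rm rnd}(r)$ likewise, with $P_e$ averaged over independent uniform classes. We write $R=rT$.

### D. Standard Estimates

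Constants in $\lesssim$ and $\asymp$ do not depend on $\delta$ or on the code. Put
$$\langle A\rangle=\det(I+\delta^{-2}A^*A)^{b/2}.$$
Let $d_{m,n}$ interpolate linearly the points $(l,(m-l)(n-l))$ for $0\le l\le\min(m,n)$, and let it vanish afterwards. The Wishart density gives, as in [3],
$$\Pr(\langle H\rangle\le\rho^u)=\rho^{-d_{m,n}(u)+o(1)},\qquad u>0. \tag{2}$$

Let $A$ have $p$ rows, and let $V$ be a uniform orthonormal $q$-frame in $\mathbb F^p$. Then
$$\Pr(\|V^*A\|\le\theta)\lesssim\det(I+\theta^{-2}A^*A)^{-bq/2}. \tag{3}$$
The reverse inequality holds, with $C\theta$ on the left, if at most $p-q$ singular values of $A$ exceed $\theta$.

Both statements follow by writing a Gaussian matrix as $G=VS$, with $S$ independent of $V$. For the upper bound, restrict to bounded $S$. For the lower bound, use the singular basis of $A$ and require the last $q$ rows of $G$ to be well conditioned.

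We use Finner's inequality [9] in the following form. Suppose that, for each $p$-subset of $q$ independent variables, an event depends only on that subset and has probability at most $\alpha$. Then all these events hold together with probability at most $\alpha^{q/p}$.

## III. Classification Capacity With Class Selection

### A. The Optimal Tradeoff

**Theorem 1 (Class Selection and Short-Block DMT).** For all $n\ge1$, $1\le T<m$ and $0<r<\min(m,n)$,
$$d^{\rm sel}(r)=d^{\rm MIMO}(r)=d^*(r):=\min_{r\le u\le m-T+rT/m}\big[d_{m,n}(u)+T(u-r)\big].$$
For $\epsilon=\rho^{-d}$ with $0<d<nT$, we have $C^{\rm sel}=\rho^{rT+o(1)}$, where $d^*(r)=d$.

Comparing slopes makes the minimum explicit. If $m-n\ge T-1$, then $d^*(r)=T(n-r)$. Otherwise put
$$s=\max\{0,\lceil(m+T-n)/2\rceil\}\le T-1,\qquad r_1=m(1-s/T),\qquad r_2=m-s.$$
Then
$$d^*(r)=\begin{cases}d_{T,n}(rT/m),&r\le r_1,\\ d_{m,n}(r_2)+T(r_2-r),&r_1\le r\le r_2,\\ d_{m,n}(r),&r\ge r_2.\end{cases} \tag{4}$$
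For example, with $m=n=3$ and $T=2$, the curve joins $(0,6)$, $(3/2,2)$, $(2,1)$ and $(3,0)$.

**Remark 1 (Why the Data SNR Must Grow).** Fano's inequality gives $(1-\epsilon)\ln L\le bnK/(2\delta^2)+\ln2$ for every $N$. Thus the unbounded growth with the link rate stated in [1] cannot persist when $K$ and the data SNR are fixed.

**Proposition 1 (Achievability at Low Rates).** If $m-n\le T-2$ and $r\le r_1$, both systems attain $L\ge\rho^R$ and $P_e\le\rho^{-d_{T,n}(R/m)+o(1)}$ as $\delta\to0$.

*Proof:* See Appendix A. ∎

Random coding attains $d^*$ in all other cases, by Theorem 2. The rest of this section proves the converse.

### B. From Errors to Collisions

A *code* $\mathcal C$ is a finite set of $m\times T$ matrices of norm at most $1/4$. The *box* of a positive definite matrix $\Sigma$ is
$$\{\Delta\in\mathbb F^{m\times T}:\|\Sigma^{-1/2}\Delta\|\le c\},$$
where $c\in(0,1]$ is a constant. Two boxes are *equivalent* if each lies in a constant dilate of the other. Put $\mu_Q(X)=|\mathcal C\cap(X+Q)|$. We say that $X$ *collides* in $Q$ if $\mu_Q(X)>1$.

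For $\sigma=q-t$, with $q$ an integer and $0\le t\le1$, define a random box $Q_\sigma$ as follows. Choose a uniform $(q-1)$-space $W'$ and a uniform unit vector $g\perp W'$. Let $\Sigma$ equal $1$ on $W'$, $\delta^{2t}$ on $g$, and $\delta^2$ on the remaining directions.

This box is equivalent to that of $\delta^2I+P_{W'}+\delta^{2t}gg^*$, and its volume is $\asymp\rho^{-T(m-\sigma)}$. Write $\mu_\sigma=\mu_{Q_\sigma}$ and $\phi(\sigma)=d_{m,n}(m-\sigma)$.

**Lemma 1 (Errors Control Collisions).** Suppose that either system has $L\ge\rho^R$ and $P_e\le\rho^{-d}$, with $d>0$. Then there is a code with $|\mathcal C|\gtrsim\rho^R$ in which every $X$ has the following properties.

(a) The set $\mathcal B_X=\{H:\|H\|_{\rm op}\le1,\ \|H(X-X')\|\le\delta\text{ for some }X'\ne X\}$ has volume $\lesssim\rho^{-d}$.

(b) For every $\sigma$, $X$ collides in $Q_\sigma$ with probability $\lesssim\rho^{-d+\phi(\sigma)}$.

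**Lemma 2 (A First Linear Bound).** Under the same assumptions, $d\le nT-R$.

**Lemma 3 (Forced Pairs).** If $0<\sigma\le T\le m$, $R>m(T-\sigma)$ and $|\mathcal C|\gtrsim\rho^R$, then
$$\mathbb E\sum_X(\mu_\sigma(X)-1)\gtrsim|\mathcal C|\,\rho^{R-T(m-\sigma)}.$$

*Proofs:* See Appendices B–D. ∎

Lemma 1 bounds the probability of a collision, whereas Lemma 3 counts colliding pairs. To compare them, we must control boxes that contain many codewords.

### C. Crowded Boxes

Fix $1\le s\le T-1$, and put $j=T-s$ and $k=m-s$. In this subsection $m=T$ is allowed. The *level* of $X$ in $Q$, relative to a set $\mathcal U$ containing $X$, is the number $\lambda$ with
$$|\mathcal U\cap(X+Q)|=\rho^{T(k+\lambda)}\operatorname{vol}Q.$$
By default $\mathcal U=\mathcal C$. Level $\lambda$ in $Q_\sigma$ means $\asymp\rho^{T(\lambda+\sigma-s)}$ codewords. Let $N_Q(\mathcal U,\lambda)$ count the members of $\mathcal U$ whose level relative to $\mathcal U$ exceeds $\lambda$.

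Given $x_0>0$, define
$$f(i+\tau)=x_0+T(i+\tau)-i^2-(2i+1)\tau$$
for integers $0\le i<\min(s,j)$ and $0\le\tau\le1$. Extend $f$ as a constant up to $s$. It is nondecreasing.

Call a code *$x_0$-reliable* if, for $0\le\lambda\le s$, every codeword collides in $Q_{s-\lambda}$ with probability $\lesssim\rho^{-f(\lambda)}$. Such a code is $c\delta$-separated, so its levels in $Q_\sigma$ are at most $s+o(1)$.

To *expurgate* is to pass to a subcode of at least constant proportion. Let $x(\sigma,\lambda)$ be the supremum of the $x$ with this property: for every $\varepsilon>0$ and all small $\delta$, every $x_0$-reliable code can be expurgated so that
$$\Pr(X\text{ has level}>\lambda+\varepsilon\text{ in }Q_\sigma)\le\rho^{-x+\varepsilon}\quad\text{for every }X.$$
By Markov's inequality, it suffices to prove such a bound on average over $X$. These bounds and reliability pass to subcodes, so finitely many can be imposed together. Below, ranges of levels are handled on a grid of mesh $\varepsilon$, at a cost of $\rho^{O(\varepsilon)}$.

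**Lemma 4 (Covering and Energy).**

(a) Given $Q,\lambda,\varepsilon$, there is $\mathcal A\subset\mathcal C$ with $|\mathcal A|\gtrsim N_Q(\mathcal C,\lambda+\varepsilon)$ such that, for every $\mathcal U\subset\mathcal C$ and every box $Q'$ in a constant dilate of $Q$,
$$|\mathcal A\cap\mathcal U|\le N_{Q'}(\mathcal U,\lambda)+o(|\mathcal A|).$$

(b) Let $\nu$ be the counting measure of $\mathcal U$, and let $Q$ be equivalent to the box of $\Sigma$. Then
$$\int|\hat\nu(\Xi)|^2e^{-\operatorname{tr}\Xi^*\Sigma\Xi}\,d\Xi\asymp\frac{\#\{(X,X')\in\mathcal U^2:X-X'\in Q\}}{\operatorname{vol}Q}.$$

**Lemma 5 (Faces of a Box).** Let $2\le q\le s$, $e=m-q+1$, and $Q=Q_{q-t}$, built on $(W',g)$.

(a) Suppose that a set $\mathcal S(W')\subset\mathcal C$ contains each codeword with probability $\lesssim\rho^{-a}$. With $a'=\max\{a,\frac q{q-1}a-et\}$,
$$\mathbb EN_Q(\mathcal C,\lambda+\varepsilon)\lesssim|\mathcal C|\rho^{-a'}+\mathbb EN_Q(\mathcal C\setminus\mathcal S,\lambda).$$

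(b) Let $Q^+$ be the box of $\delta^2I+P_{W'}+\delta^{2t}(gg^*+g'g'^*)$, where $g'$ is an independent copy of $g$ given $W'$. Suppose that each codeword has level $>\lambda$ in $Q$ with probability $\lesssim\rho^{-a}$. Then
$$\mathbb EN_{Q^+}(\mathcal C,\lambda+\varepsilon)\lesssim|\mathcal C|\rho^{-a'},\qquad qa'=(q+1)a-(q-1)et.$$

**Lemma 6 (Shrinking a Box).** Let $0\le i<s$, $p=s-i\le q\le s$, and $0\le t\le\tau\le1$. Then
$$x(q-t,i+\tau)\ge\min\{B,\max(A_1,A_2)\}\ge\tfrac qp f(i+\tau),$$
where
$$A_1=\tfrac{q-1}{p-1}f(i+\tau),\qquad A_2=\tfrac q{p-1}f(i+\tau)-(m-q+1)t,$$
$$B=\min_{\tau\le t'\le1}\Big[\tfrac qp f(i+t')+\big(\tau-t-(T-1)(t'-\tau)\big)_+\Big].$$
For $p=1$ we set $A_1=A_2=\infty$.

*Proofs:* See Appendices E and F. ∎

**Proposition 2 (Crowded Boxes Are Rare).** Let $\Gamma=x_0/s$, $0\le i<\min(s,j)$ and $0\le t_0\le1$. Assume one of the following:

1. $t_0=0$ and $\Gamma\ge m-T-1$;
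2. $i=j-1$ and $\Gamma\ge m-T+t_0$.

Then
$$x(s-t_0,\lambda)\ge x_0+T\lambda-t_0\qquad(i+t_0\le\lambda\le i+1).$$
Moreover, if $s\le j$ or $\Gamma\ge m-T+t_0$, then after expurgation no codeword has level above $\min(s,j)+\varepsilon$ in any realization of $Q_{s-t_0}$.

**Proposition 3 (Straight-Line Bound).** If $jm<R<kT$ and there are $x_0$-reliable codes with $|\mathcal C|\gtrsim\rho^R$ along a sequence $\delta\to0$, then $x_0\le kT-R$.

*Proofs:* See Appendices G and H. ∎

### D. Proof of the Converse

Take the code of Lemma 1. If $T(m-\sigma)<R$, pigeonholing shows that most codewords collide in every realization of $Q_\sigma$. Hence $d\le\phi(\sigma)$, which gives the outage bound $d\le d_{m,n}(r)$. Lemma 2 settles the case $m-n\ge T-1$.

Now let $m-n\le T-2$ and take $s$ as in (4). For integers $l>\max(0,m-n)$, the slope of $\phi$ on $[l-1,l]$ is $2l-1+n-m$. It is therefore at least $T$ above $s$, and at least $T-1-2i$ on $[s-i-1,s-i]$ for $i<\min(s,j)$.

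It follows that, when $s\ge1$ and $x_0=d-\phi(s)>0$, the code is $x_0$-reliable. Proposition 3 gives the middle line of (4) for $r_1<r<r_2$.

Finally let $r<r_1$. Choose $\sigma$ slightly above $T-R/m$, so that $s<\sigma\le T$. Suppose that $x'=d-\phi(\sigma)>(m-T)\sigma$. After expurgation,
$$\Pr(\mu_\sigma>\rho^{y+\varepsilon})\le\rho^{-x'-y+O(\varepsilon)}$$
on average over codewords, for the following reasons.

- If $y\le T(\sigma-s)$, apply Lemma 4(a) to a sub-box of dimension $\sigma-y/T$, and then Lemma 1(b).
- For larger $y$, apply it to a sub-box of dimension $s$, and then Proposition 2. This is allowed because $x_0\ge x'+T(\sigma-s)$ and $x_0\ge s(m-T)$. If $s=0$, separation excludes these values of $y$.

Together with Lemma 1(b), these bounds give
$$\mathbb E\sum_X(\mu_\sigma(X)-1)\lesssim|\mathcal C|\rho^{-x'+O(\varepsilon)}.$$
This contradicts Lemma 3. Letting $\sigma\downarrow T-R/m$, we obtain
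$$d\le\phi(\sigma)+(m-T)\sigma=d_{T,n}(R/m).$$
The point $r=r_1$ follows by monotonicity and continuity. Since $d^*$ is strictly decreasing, the formula for $C^{\rm sel}$ follows as well. ∎

## IV. Classification Capacity With Random Classes

**Theorem 2 (Random Classes).** Under the assumptions of Theorem 1,
$$d^{\rm rnd}(r)=\min_{u\ge r}\big[d_{m,n}(u)+T(u-r)\big].$$
This exponent is attained as $\delta\to0$, and random codes also attain it on (1).

*Proof:* We follow the random-coding argument of [3]. Let $M$ be the noiseless data matrix. Its singular values are distributed as those of $H$.

Apart from a negligible event, an error requires another class with orthogonal frame $V$ such that $\|V^*M\|\le\delta\log\rho$. By (3),
$$\mathbb EP_e\le\rho^{o(1)}\,\mathbb E\min(1,L\langle H\rangle^{-T}).$$
The same bound holds on (1) for codewords uniform in a ball. Now apply (2).

For the reverse inequality, use (5) in Appendix B. Uniform classes have density $\asymp1$ in the chart. For $\|X\|\le1/8$, each other class therefore satisfies $\|H(X-X')\|\le\delta$ with probability $\gtrsim\langle H\rangle^{-T}$. Hence
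$$\mathbb EP_e\gtrsim\int_{\|H\|_{\rm op}\le1}\min(1,L\langle H\rangle^{-T})\,dH,$$
which has the same exponent. ∎

**Remark 2 (Gain From Selection).** Selection improves the exponent if and only if $m-n\le T-2$ and $r<r_1$. The first condition reads $N+n\ge2K+2$. In particular, with one sample and $K<N<2K$, random classes are optimal in exponent at every rate.

## V. Concluding Remarks

Together with [3] and [4], Theorem 1 determines the DMT of the complex i.i.d. Rayleigh channel at every block length. It also gives the high-SNR exponent of the classification capacity for $K<N<2K$. The results concern exponents only, and selection is from the whole Grassmann manifold. Logarithmic factors and selection from a finite library are not treated.

## Appendix

### A. Proof of Proposition 1

Represent $X$, with $\|X\|\le1/4$, by the row space of $[I,X]$. Stacked as rows, the samples are
$$[Y_1,Y_2]=[H,HX]+\delta Z,$$
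where the rows of $H$ have covariance $(I+XX^*)^{-1}$. The density of $H$ is at most a constant times the standard one.

Decode by minimizing $\|Y_2-Y_1X'\|$. Confusion with $X'=X-\Delta$ requires $\|H\Delta\|\lesssim\delta\|Z\|$. Thus in both systems the pairwise error is
$$\lesssim\mathbb Ee^{-c_1\|H\Delta\|^2/\delta^2}=\mathbb Ee^{-c_1\|\Delta G\|^2/\delta^2},$$
where $H$ is now standard and $G$ is a standard Gaussian $T\times n$ matrix. Equality holds because both sides are the same function of the singular values of $\Delta$.

There is a central division algebra of degree $m$ over $\mathbb Q$ that splits over $\mathbb R$, and there is one over $\mathbb Q(i)$; see [11] and [4]. An order in it gives a full lattice in $\mathbb F^{m\times m}$ whose nonzero elements have $|\det|\ge1$.

Take the lattice points of norm at most $a$, divide by $4a$, and keep the first $T$ columns. Choose $a$ so that $\rho^R\le L\asymp a^{bm^2}\asymp\rho^R$. The deleted columns of a difference have norm at most $1$. Hadamard's inequality therefore gives $\det(\Delta^*\Delta)^{b/2}\gtrsim\rho^{-R/m}$.

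Fix $G$ with $\langle G\rangle=\rho^u$, and put $B=(I+\delta^{-2}GG^*)^{1/2}$. By the AM–GM inequality, the points $XB$ are $\gamma$-separated, with $\gamma^{bT}\asymp\rho^{u-R/m}$. Since $\|\Delta B\|^2\le1+\|\Delta G\|^2/\delta^2$,
$$\sum_{X'\ne X}e^{-c_1\|\Delta G\|^2/\delta^2}\lesssim\gamma^{-bmT}e^{-c_2\gamma^2}.$$
By (2), the error exponent is at least
$$\min_{0\le u\le R/m}[d_{T,n}(u)+mu-R].$$
On $[0,T-s]$, which contains $[0,R/m]$, the slope of $d_{T,n}$ is below $-m$. So the minimum is at $u=R/m$. ∎

### B. Proof of Lemma 1

On (1), a constant proportion of the codewords lie in a ball of radius $1/4$, which we translate to the origin. For classification, finitely many rotations of the chart in Appendix A cover the Grassmann manifold. Keep the most populated one and reveal $H$ to the server. In both cases $H$ has density $\gtrsim1$ on $\|H\|_{\rm op}\le1$.

Fix such an $H$, and join two messages if $\|H(X-X')\|\le\delta$. The non-isolated vertices can be partitioned into stars. Hence at least half of them can be matched in pairs with $\|H(X-X')\|\le2\delta$. The two conditional error probabilities of each pair sum to $\gtrsim1$. Therefore
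$$\sum_X\operatorname{vol}\mathcal B_X\lesssim LP_e. \tag{5}$$
Removing the worse half of the codewords proves (a), and also removes repeated ones.

The right singular frame of $H$ is uniform and independent of its singular values. Build $Q_\sigma$ on this frame, giving the longest axes to the smallest singular values.

Integrating the Wishart density shows that $H^*H\preceq\delta^2\Sigma^{-1}$ has probability $\gtrsim\rho^{-\phi(\sigma)}$. On this event, a collision in $Q_\sigma$ implies $H\in\mathcal B_X$. This proves (b). ∎

### C. Proof of Lemma 2

For each pair $X\ne X'$, choose a subspace of $\{H:H(X-X')=0\}$ of dimension $n(m-T)$. Let $\nu_{XX'}$ be the uniform probability measure on its intersection with the ball $B(0,1/4)$.

For $H$ in its support, let $\eta(X,H)$ be the largest $\eta=2^l\delta\le1/4$ such that more than half of $B(H,\eta)$ lies in $\mathcal B_X$. It exists because $B(H,\delta)\subset\mathcal B_X$. It is $o(1)$ by Lemma 1(a). By symmetry,
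$$|\mathcal C|^2\lesssim\sum_X\sum_\eta\sum_{X'\ne X}\nu_{XX'}\{H:\eta(X',H)\le\eta(X,H)=\eta\}.$$

Fix $X$ and $\eta$. A maximal $\eta$-separated set of the relevant $H$ has $\lesssim\rho^{-d}\eta^{-bmn}$ points $H_0$, because each ball $B(H_0,\eta)$ is half inside $\mathcal B_X$.

Every $X'$ contributing to $B(H_0,\eta)$ has $\|H_0(X-X')\|\le\eta$. Also, a constant fraction of $B(H_0,3\eta)$ lies outside $\mathcal B_{X'}$.

For any $H'\in B(H_0,3\eta)$, the points $H'(X'-X)$ with $H'\notin\mathcal B_{X'}$ are $\delta$-separated and have norm $O(\eta)$. Averaging over $H'$ shows that $\lesssim(\eta/\delta)^{bnT}$ codewords contribute. Each gives mass $\lesssim\eta^{bn(m-T)}$. Multiplying and summing, we get $|\mathcal C|\lesssim\rho^{nT-d}\log\rho$. ∎

### D. Proof of Lemma 3

Write $\sigma=q-t$. Build a box of dimension $\sigma$ for the transposed matrices, using a random flag in $\mathbb F^T$ and a small radius $c'$. The code is covered by $\lesssim\rho^{m(T-\sigma)}$ sets whose differences lie in this box. By Cauchy–Schwarz, the box contains $\gtrsim|\mathcal C|\rho^{R-m(T-\sigma)}$ nonzero differences, counted with multiplicity.

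Each such $\Delta$ has at most $q$ singular values above $c'\delta$, and $\langle\Delta\rangle\lesssim\rho^\sigma$. By (3), its rows lie within $c'\delta$ of a random $q$-space with probability $\lesssim\langle\Delta\rangle^{-(T-q)}$. Its columns lie within $Cc'\delta$ of a random $q$-space with probability $\gtrsim\langle\Delta\rangle^{-(m-q)}$.

In both cases, the compressed matrix has singular values within $O(c'\delta)$ of the $q$ largest singular values of $\Delta$. The conditional probability of meeting the constraint on the short axis depends only on these values.

For small $c'$, therefore, $\Pr(\Delta\in Q_\sigma)$ is at least a constant times $\rho^{-(m-T)\sigma}$ times the probability that $\Delta$ lies in the transposed box. Sum over pairs. ∎

### E. Proofs of Lemmas 4 and 5

*Lemma 4.* Tile space by cubes in the coordinates of $Q$, small enough that differences within a tile lie in $Q$. Let $\mathcal A$ consist of the codewords in tiles of density above $\rho^{T(k+\lambda+\varepsilon/2)}$.

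A codeword of level $>\lambda+\varepsilon$ is within boundedly many tiles of such a tile. Its own tile is either one of them or less populated. This gives the lower bound on $|\mathcal A|$.

Each tile is covered by $\lesssim\operatorname{vol}Q/\operatorname{vol}Q'$ tiles for $Q'$. So the members of $\mathcal U$ whose relative level in $Q'$ is at most $\lambda$ form a fraction $\lesssim\rho^{-T\varepsilon/2}$ of $\mathcal A$. This proves (a).

In (b), Fourier inversion writes the left side as a Gaussian sum over pairs. Both sides are then comparable to the sum of the squared tile populations, divided by $\operatorname{vol}Q$. ∎

*Lemma 5.* (a) The exponent $a$ follows directly from Lemma 4(a).

For the other exponent, take independent Gaussian vectors $g_1,\dots,g_q$. Let $W'$ be spanned by the first $q-1$. Let $\Omega$ be the event that these $q-1$ vectors have singular values in $[1,2]$ and that
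$$g_q=\sum_{l<q}a_lg_l+v\delta^tg,\qquad|a_l-1|\le0.1,\quad v\in[1,2],$$
with $g\perp W'$ a unit vector. This event is rotation invariant, and $\Pr(\Omega)\asymp\rho^{-et}$.

Let $W'_l$ be the span obtained by omitting $g_l$, and build a box of dimension $q-t$ on $W'_l$ and the normal component of $g_l$. Given $\Omega$, these $q$ boxes are equivalent, and each is distributed as $Q$.

By Lemma 4(a), $N_Q(\mathcal C,\lambda+\varepsilon)$ is at most a constant times $|\bigcap_l\mathcal S(W'_l)|$ plus the $q$ corresponding counts for $\mathcal C\setminus\mathcal S(W'_l)$. By Finner's inequality, a codeword lies in the intersection with probability $\lesssim\rho^{-qa/(q-1)}$. Divide by $\Pr(\Omega)$.

(b) Changing the sign of $g'$, we may assume $\operatorname{Re}g^*g'\ge0$. Add a vector
$$g_{q+1}=-\sum_{l<q}a'_lg_l+v'\delta^tg',$$
with the same restrictions on the coefficients. Now $\Pr(\Omega)\asymp\rho^{-2et}$.

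Since $\|a'_lvg+a_lv'g'\|\asymp1$, any $q$ of the vectors have $q-1$ singular values $\asymp1$ and one $\asymp\delta^t$. Their left singular vectors define a box of dimension $q-t$ inside a constant dilate of $Q^+$.

For $q$ Gaussian vectors, this pattern of singular values has probability $\lesssim\rho^{-et}$, independently of the singular vectors. By Lemma 4(a), most of $\mathcal A$ has level $>\lambda$ in all $q+1$ boxes. Finner's inequality gives the exponent $\frac{q+1}q(a+et)-2et=a'$. ∎

### F. Proof of Lemma 6

**1) Weights.** Generate $(W',g)$ from independent Gaussian vectors $g_1,\dots,g_q$, with $g$ the direction of the component of $g_q$ normal to the others. Each $p$-subset, in increasing order, generates in the same way a box of dimension $p-t'$. Call it a *face*. It lies in a constant dilate of $Q_{q-t'}$.

Let $\pi_X(g,t')$ be the conditional probability, given $(W',g)$, that $X$ fails to collide in at least one face. It is nondecreasing in $t'$. By Finner's inequality,
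$$\mathbb E[1-\pi_X(g,t')]\lesssim\rho^{-\frac qp f(i+t')}. \tag{6}$$

Let $\mathcal S(W')=\{X:\mathbb E_g\pi_X(g,\tau)<1/2\}$. Call $g_q$ typical for $X$ if, given $g_q$, a face using it has a collision at $t'=\tau$ with probability at most four times the unconditional one. This event has probability at least $3/4$, independently of $W'$.

If $X\in\mathcal S(W')$, then with conditional probability at least $1/4$, $g_q$ is typical and all faces have collisions. Finner's inequality, conditional on $g_q$, gives
$$\Pr(X\in\mathcal S)\lesssim\rho^{-A_1}.$$
For $p=1$, a typical $g_q$ gives no collision, so $\mathcal S$ is empty. By Lemma 5(a), it remains to prove the exponent $B$ for $\mathcal C\setminus\mathcal S$.

**2) A packing bound.** Fix $W'$ and project the codewords to $W'^\perp\cong\mathbb F^e$, where $e=m-q+1\ge2$. Let $\nu$ count the projections of $\mathcal C\setminus\mathcal S$. Let $\kappa_{g,t',z}$ be the Gaussian density with Fourier transform
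$$\exp(-\delta^{2t'}\|g^*\Xi\|^2-\delta^{2z}\|\Xi\|^2).$$
Put $D_{t'}=\rho^{T(k+i+t')}$.

Codewords that do not collide in a face are separated by that face. Hence the codewords, weighted by $\pi_X(g,t')$ and smoothed by $\kappa_{g,t',1}$, have density $\lesssim D_{t'}$ everywhere. The same holds for any Gaussian whose covariance dominates a constant multiple of this one.

Now let $t'\le z\le1$. Suppose that each codeword counted by a measure $\nu'$ has average weight $\pi_X(\cdot,t')\gtrsim1$ on a cap of radius $O(\delta^{z-t'})$ about $g$. Averaging over the cap gives
$$\kappa_{g,t',z}*\nu'\lesssim D_{t'}. \tag{7}$$
This remains true if the covariance is enlarged or multiplied by a constant.

**3) Splitting by scale.** Fix an integer $J$ and put $\eta=(1-\tau)/J$. For $z\in\{\tau,\tau+\eta,\dots,1\}$, define
$$E_z(h)=\mathbb E_g\int(\kappa_{g,t,z}*\nu-hD_\tau)_+ .$$
By (7) and the definition of $\mathcal S$, $E_\tau(C)=0$ for a constant $C$.

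Let $z>\tau$, and let $u_X(g,t')$ be the average of $\pi_X(\cdot,t')$ on the cap of radius $2\delta^{z-t'}$ about $g$. At $t'=z$ this cap is the whole sphere, so $u_X(g,z)\ge1/2$ for $X\notin\mathcal S$. Thus either $u_X(g,\tau)\ge1/2$, or some grid point $t'\in(\tau,z]$ satisfies
$$u_X(g,t')\ge\tfrac12>u_X(g,t'-\eta). \tag{8}$$
Codewords of the first kind contribute $\lesssim D_\tau$ to $\kappa_{g,t,z}*\nu$, by (7).

For each $t'$, put $\theta=\delta^{z-t'}$. Partition the sphere into the Voronoi cells $F$ of a maximal $\theta$-separated set $\{g_F\}$. Let $F^+$ be the cap of radius $3\theta$ about $g_F$. Let $\nu_F$ count the codewords outside $\mathcal S$ that satisfy (8) for some $g\in F$, and let $|\nu_F|$ be their number.

These codewords have average weight $\gtrsim1$ on $F^+$ at $t'$. At $t'-\eta$, the average of $1-\pi_X$ on $F^+$ is $\gtrsim\rho^{-m\eta}$. The caps $F^+$ have bounded overlap, so
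$$\sum_F|F^+|\,|\nu_F|\lesssim n_{t'}:=\rho^{m\eta}\sum_X\mathbb E_g[1-\pi_X(g,t'-\eta)].$$

**4) High frequencies.** Put $v_g=(\kappa_{g,t,z}-\kappa_{g,t,z-\eta})*\nu_F$. For $g\in F^+$, the square of its Fourier multiplier is at most
$$e^{-\delta^{2t}\|g^*\Xi\|^2}\,(\delta^{z-\eta}\|\Xi\|)^b\,\hat\kappa_{g_F,t',z}(\Xi)^{c_1}.$$
For a unit vector $\xi$, the fraction of $F^+$ with $|g^*\xi|\le y$ is $\lesssim(y/\theta)^b$. So the first factor has average $\lesssim(\delta^t\theta\|\Xi\|)^{-b}$ on $F^+$. Plancherel's theorem and (7) give
$$\int_{F^+}\|v_g\|_2^2\,dg\lesssim|F^+|\,\rho^{\eta+t-t'}D_{t'}|\nu_F|.$$

We also have $\|v_g\|_1\le2|\nu_F|$ and, pointwise,
$$(\kappa_{g,t,z}*\nu_F-(h+1)D_\tau)_+\le(\kappa_{g,t,z-\eta}*\nu-hD_\tau)_++\min(|v_g|,v_g^2/D_\tau).$$
Summing over the at most $J$ values of $t'$ yields
$$E_z(C+J(h+1))\le JE_{z-\eta}(h)+C\sum_{t'}n_{t'}\min\big(1,\rho^{\eta+t-t'+T(t'-\tau)}\big).$$
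After $J$ steps, $E_1(C')$ is at most a constant times the last sum, taken over the whole grid.

The function $(\cdot-C'D_\tau)_+$ is superadditive on nonnegative numbers. A tile of level above $i+\tau+\varepsilon/2$ contributes at least a constant times its population to the integral defining $E_1(C')$. Therefore
$$\mathbb E_gN_{Q_{q-t}}(\mathcal C\setminus\mathcal S,i+\tau+\varepsilon)\lesssim E_1(C').$$
Averaging over $W'$ and using (6) gives the exponent $B-O(1/J)$. Let $J\to\infty$. ∎

### G. Proof of Proposition 2

Both hypotheses imply $\Gamma\ge(k-i)t_0$. For $t_0\le\tau\le1$, put
$$y=x_0+T(i+\tau),\qquad w=\Gamma-t_0+\frac{i(\Gamma+j)}{s-i},\qquad a=i+\tau+t_0+w.$$
Since $j\ge i+1$,
$$f(i+\tau)=y-i^2-(2i+1)\tau\ge(s-i)a. \tag{9}$$

**1) Direct bounds.** For $t_0\le t\le\tau$, write $z=\tau-t$ and consider the inequality
$$x(s-t,i+\tau)\ge y-(i+1)t+it_0. \tag{10}$$
At $t=t_0$ it is the assertion of the proposition.

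Apply Lemma 6 with $q=s$. By (9), its three quantities exceed the right side of (10) by at least the following amounts:
$$B:\ i\Big(w-\frac T{T-1}z\Big),\qquad A_1:\ iw+\frac{ia}s-(i+1)z,\qquad A_2:\ t_0+(i+1)w-(k-i)t.$$
For $B$, (9) bounds $\frac s{s-i}f(i+t')$ below by a linear function of slope $T-i-1$. The resulting expression is smallest at $t'=\tau+z/(T-1)$.

The margin for $A_2$ is nonnegative at $t=t_0$. Put $z_0=\frac{T-1}Tw$. The assertion follows if $i=0$ or $\tau-t_0\le z_0$.

**2) Choice of an intermediate length.** Assume now that $i\ge1$ and $\tau-t_0>z_0$. Put $z_1=(i+\tau+t_0)/s$. Then $z_1\le z_0$, because $\frac{T-1}T\ge\frac{s-i}s$.

Choose $z=z_0$ if $j=2$ and $\tau-t_0\le2z_0$, and $z=z_1$ otherwise. Set
$$t=\tau-z>t_0,\qquad\chi=i+t-(i+1)t_0.$$

At this $t$, (10) holds with $\tau$ replaced by any $\tau'\in[t,\tau]$. The margin for $B$ is nonnegative because $z\le z_0$. If $z=z_1$, the margin for $A_1$ is nonnegative because $w\ge z_1$ and $a/s\ge z_1$ at $\tau'$.

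In the other case, $j=2$ and $z_0<1$ force $\Gamma-t_0<1$. So either $k=2$, or $k=3$ and $t_0=0$. As $t-t_0\le w$, the margin for $A_2$ is nonnegative.

Let $x_1=x(s-1,i+\tau)$. We claim that
$$y-Tz-x_1\le(i+1)t-it_0, \tag{11}$$
$$y-T(\tau-t_0)-x_1\le t_0-\chi, \tag{12}$$
$$\frac{x_1-(s-1)(k+1)t_0}{s+1}\ge\chi+\frac1{s(s+1)}. \tag{13}$$

Lemma 6 and (9) give $x_1\ge f(i+\tau)+(i-1)a\ge(s-1)a$. Then (11) follows from $(T-i-1)z\ge sz_1=i+\tau+t_0$.

For (13), use
$$a-(k+1)t_0\ge\chi+z+\frac{i+1}{s-1},\qquad\chi\le i+\tau-z,\qquad sz\ge i+\tau.$$
They show that the left side is at least $\chi+z/(s+1)$, and $z\ge1/s$.

The left side of (12) minus its right side is at most
$$2i+(2-i)t_0-(T-i-3)(\tau-t_0)-z. \tag{14}$$
If $j\ge3$, then $(T-i-3)z_0\ge\frac{T-1}Ti(3+t_0)\ge i(2+t_0)$. So (14) is nonpositive.

If $j=2$, then $i=1$, and $z_0<1$ forces $T\ge5$. Lemma 6 with $p=q=s-1$ improves the bound on $x_1$ by $\frac{T-3}{T-1}\tau$. Also
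$$2+t_0\le(T-3)w=\Big(T-3+\frac{T-3}{T-1}\Big)z_0.$$
With this improvement, (14) becomes at most $z_0-z-(T-4)(\tau-t_0-z_0)$. This is nonpositive for either choice of $z$.

**3) A Fourier inequality.** Fix the $(s-1)$-space $W'$, and put $M_t(\Xi)=\mathbb E_ge^{-\delta^{2t}\|g^*\Xi\|^2}$. For $\|\Xi\|\le\delta^{-1}\log\rho$, we claim that
$$M_{t_0}\le\rho^{-(i+1)(t-t_0)+o(1)}M_t+\rho^\chi M_{t_0}^2. \tag{15}$$

Let $\xi_1\ge\dots\ge\xi_{k+1}$ be the eigenvalues of $\Xi\Xi^*$ compressed to $W'^\perp$. By (3),
$$M_t\asymp e^{-\delta^{2t}\xi_{k+1}}\prod_{l\le k}\big(1+\delta^{2t}(\xi_l-\xi_{k+1})\big)^{-b/2}.$$
At $t_0$, write the exponential factor as $\rho^{-\psi_0}$ and the others as $\rho^{-\psi_l}$. Then $\psi_l\le1-t_0+o(1)$ for $l\ge1$, and
$$\log_\rho(M_t/M_{t_0})\ge(1-o(1))\psi_0+\sum_{l\ge1}\min(\psi_l,t-t_0)-o(1).$$

If $M_{t_0}\ge\rho^{-\chi}$, then (15) is immediate. Otherwise
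$$\sum_{l\ge0}\psi_l\ge i(1-t_0)+(t-t_0)-o(1).$$
Let $h$ be the number of $l\ge1$ with $\psi_l>t-t_0$. If $h\le i$, the remaining $\psi_l$ sum to at least $(i+1-h)(t-t_0)-o(1)$. So for every $h$ the logarithm above is at least $(i+1)(t-t_0)-o(1)$. This proves (15).

**4) Bootstrap.** Let $\Lambda$ be the supremum of $y-t_0-x(s-t_0,i+\tau)$ over $\tau\in[t_0,1]$. It is finite.

Fix $\tau$ as in step 2. Let $\mathcal U(W')$ be a set of codewords whose levels in $Q_{s-1}$ lie in $(i+\tau+\varepsilon,i+\tau+2\varepsilon]$. Relative to $\mathcal U$, levels in any larger box are at most $i+\tau+O(\varepsilon)$. Using these relative levels, define
$$\mathcal M(Q)=\log_\rho\Big(\frac{\rho^{x_0}}{|\mathcal C|}\,\mathbb E\sum_{X\in\mathcal U}\rho^{T\cdot\text{level}}\Big).$$
We expurgate as needed and omit terms $O(\varepsilon)$.

First, $\mathcal M(Q_{s-t})\le(i+1)t-it_0$. This follows from (10) for levels above $i+t$. For lower levels, it follows from (11) and $\Pr(X\in\mathcal U)\le\rho^{-x_1}$.

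Next let $Q^+$ be the box of Lemma 5(b), with $q=s$ and $t_0$ in place of $t$. Levels below $i+t_0$ contribute at most $t_0-\chi$, by (12).

For a higher level $\lambda$, apply Lemma 5(b) with exponent $x_0+T\lambda-t_0-\Lambda$. Combine the resulting $a'$ with $x_1$ through
$$\max(x_1,a')\ge\frac{x_1+sa'}{s+1}.$$
By (13), we obtain
$$\mathcal M(Q^+)\le t_0-\chi+\Lambda',\qquad\Lambda'=\max\Big\{0,\Lambda-\frac1{s(s+1)}\Big\}.$$

Let $\nu$ count $\mathcal U$. Integrate (15) against $|\hat\nu|^2\exp(-\delta^2\|\Xi\|^2-\|P_{W'}\Xi\|^2)$, and average over $W'$. The excluded frequencies contribute less than any power of $\delta$. Lemma 4(b) gives
$$\mathcal M(Q_{s-t_0})\le t_0+\Lambda'. \tag{16}$$

Now fix $\lambda\in(i+t_0+z_0,i+1]$, and split the code by level in $Q_{s-1}$.

- The codewords of level at most $\lambda+\varepsilon$ have relative level at most $\lambda+2\varepsilon$ in $Q_{s-t_0}$.
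- Those of level between $\lambda+\varepsilon$ and $i+1+\varepsilon$ form boundedly many sets $\mathcal U$, to which (16) applies.
- Let the others form $\mathcal S$. This set is empty if $i+1=s$. Otherwise Lemma 6 gives it the exponent $\frac{s-1}{s-i-1}f(i+1)$. Lemma 5(a) turns this into the value of $A_2$ at $\tau=1$, $t=t_0$, which is at least $x_0+T(i+1)-t_0$.

Lemmas 4(a) and 5(a), with Markov's inequality, now give $x(s-t_0,\lambda)\ge x_0+T\lambda-t_0-\Lambda'$. Together with step 1, this shows that $\Lambda\le\Lambda'$. Hence $\Lambda\le0$.

**5) The last assertion.** For $s\le j$ it follows from separation. Otherwise the second hypothesis gives
$$x(s-t_0,j)\ge x_0+Tj-t_0>sk+(s-1)t_0.$$
The realizations of $Q_{s-t_0}$ equivalent to a given one have probability $\gtrsim\rho^{-sk-(s-1)t_0}$. Indeed, one may move the $s$-space by $\delta$, and its hyperplane $W'$ by $\delta^{t_0}$.

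By Lemma 4(a), the tail bound also holds on average for constant dilates of the box. So only a vanishing proportion of the codewords have level above $j+\varepsilon$ in some realization. Remove them. ∎

### H. Proof of Proposition 3

Suppose that $x_0>kT-R$. Below we decrease $x_0$ slightly whenever needed.

**1) Slicing.** Let $Z$ be a uniform subspace of dimension $m'\ge T$. A uniform flag in $Z$ is uniform in $\mathbb F^m$. Apply Markov's inequality on a grid of $\lambda$. With probability $1-o(1)$, almost all codewords satisfy the reliability bounds for flags in $Z$, with a slightly smaller $x_0$.

Split these codewords into $\lesssim\rho^{T(m-m')}$ *slices*, on each of which $P_{Z^\perp}X$ varies by at most $c\delta/2$. Each slice, projected to $Z$, is reliable with $c/2$ in place of $c$. After expurgation, the values of $P_{Z^\perp}X$ in different slices are more than $\delta$ apart.

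Put $u=\lfloor(kT-R)/s\rfloor$. Since $kT-jm=s(m-T)$, we have $T+u+1\le m$. Pass to the largest slice in dimension $T+u+1$. This preserves $kT-R$, so we may assume
$$m=T+u+1,\qquad k=j+u+1.$$

By the first case of Proposition 2, after expurgation
$$\mathbb E\sum_X\min\{\mu_s(X)-1,\rho^{Tj}\}\lesssim|\mathcal C|\rho^{-x_0+O(\varepsilon)}. \tag{17}$$
If $s\le j$, the truncation changes only a constant, and Lemma 3 gives a contradiction.

Assume therefore that $s>j$. Choose $\beta\in(0,1)$ with $kT-R<s(u+\beta)<x_0$, and put $\theta=\delta^{1-\beta}$.

Let $\xi$ be a uniform unit vector, and slice again with $Z=\xi^\perp$. The second case and the last assertion of Proposition 2 apply to each slice, for every $t_0\le\beta$.

Thus, for all $\xi$ outside a set of measure $o(1)$, there is a subcode $\mathcal C_\xi$ of constant proportion with the following property. For uniform flags in $Z$, and $t$ on a grid in $[0,\beta]$,
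$$\mathbb E\sum_{X\in\mathcal C_\xi}\mu_{s-t}(X)\,\mathbf 1\{\mu_{s-t}(X)>\rho^{T(j-1)+\varepsilon}\}\lesssim|\mathcal C|\rho^{-x_0-(T-1)t+O(\varepsilon)}. \tag{18}$$
Here the counts are within $\mathcal C_\xi$, with radius $c/2$.

**2) Pairs forced in a slab.** Let $V$ be an orthonormal $j$-frame in $\mathbb F^T$, and let $c'$ be small. The code is covered by $\lesssim\rho^{jm+s(1-\beta)}$ sets whose differences satisfy
$$\|\Delta\|\le c',\qquad\|\Delta V\|\le c'\delta,\qquad\|\xi^*\Delta\|\le\theta.$$
Our choice of $\beta$ gives $R>jm+s(1-\beta)$. So $\mathcal C_\xi$ has $\gtrsim|\mathcal C|$ such pairs for every $V$.

For an $s$-space $W$, let $\mathcal K$ be the part of its box $Q_s$ where $\|\xi^*\Delta\|\le\theta$. By (3), a given pair occurs for a fraction $\lesssim\langle\Delta\rangle^{-j}$ of the $V$. If it occurs at all, it lies in $\mathcal K$ for a fraction $\gtrsim\langle\Delta\rangle^{-k}$ of the $W$. Hence
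$$\mathbb E_W\sum_{X\ne X'\in\mathcal C_\xi}\langle\Delta\rangle^{u+1}\mathbf 1\{\Delta\in\mathcal K\}\gtrsim|\mathcal C|,\qquad\Delta=X-X'. \tag{19}$$

Call a term *light* if $|\mathcal C_\xi\cap(X+\mathcal K)|\le M:=\rho^{T(j-1+\beta)+2\varepsilon}$, and *heavy* otherwise. Every term has $\langle\Delta\rangle\lesssim\rho^s$.

**3) Light terms.** Fix $X$ and $W$. By (3), a difference in $Q_s$ satisfies $\|\xi^*\Delta\|\le\theta$ with probability $\lesssim\rho^{s\beta}/\langle\Delta\rangle$. Averaged over $\xi$, the light terms therefore total at most a constant times
$$\min\{\rho^{s(u+\beta)}(\mu_s(X)-1),\ \rho^{s(u+1)}M\}.$$
For small $\varepsilon$, $\rho^{s(1-\beta)}M\le\rho^{Tj}$. By (17), the light terms contribute $o(|\mathcal C|)$ to (19), on average over $\xi$.

**4) Heavy terms.** Fix $\xi$, and extend $W$ to a uniform $(s+1)$-space $W^+$. For every $W$, the event $\|P_{W^+}\xi\|\ge c_1$ has probability $\gtrsim1$. We restrict to it.

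Then $W^+=W_0\oplus\mathbb Fv$, where $W_0=W^+\cap Z$, $v\perp W_0$, $\xi^*v=1$ and $\|v\|\lesssim1$. Give $W^+$ the coordinates $(w,a)\mapsto w+a\theta v$. In these coordinates, choose a hyperplane uniformly within distance $\delta^\beta$ of $W$. Write it as
$$W'\oplus\mathbb F(a_1h,a_2),\qquad|a_1|^2+|a_2|^2=1,$$
where $W'\subset W_0$, and $h$ is a unit normal to $W'$ in $W_0$. Choose the free phases at random.

The projection onto $W$ of a column of a matrix in $\mathcal K$ has bounded coordinates. Since $\delta^\beta\theta=\delta$, it follows that $\mathcal K$ lies in a constant dilate $Q$ of the box of
$$\Sigma=\delta^2I+P_{W'}+\delta^{2\beta}hh^*+gg^*,\qquad g=a_1h+a_2\theta v.$$
Moreover, $\operatorname{vol}Q\lesssim\rho^{-Tk}$.

Given $W$ and $W^+$, the new hyperplane has density $\lesssim\rho^{s\beta}$ with respect to the uniform law. Given $W^+$, (3) shows that $\Delta\in\mathcal K$ has probability $\lesssim\langle\Delta\rangle^{-1}$. So the heavy terms total at most a constant times
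$$\rho^{s(u+\beta)}\,\mathbb E\sum_X\mu_Q(X)\mathbf 1\{\mu_Q(X)>M\}, \tag{20}$$
where the hyperplane is now uniform. Under this law, $(W',h)$ is a uniform flag in $Z$. The pair $(a_1,a_2)$ is independent of $(W',h,v)$, with bounded density proportional to $|a_2|^{b(s-1)}$ on the unit sphere.

Let $\mathcal U$ consist of the codewords with $\mu_{s-\beta}>\rho^{T(j-1)+\varepsilon}$ for the flag $(W',h)$. This set does not depend on $(a_1,a_2)$.

A tile of $Q$ is covered by $\lesssim\rho^{T\beta}$ tiles of $Q_{s-\beta}$. So in a tile with $\gtrsim M$ codewords, most belong to $\mathcal U$. By Lemma 4(b), the sum in (20) is at most a constant times
$$\rho^{-Tk}\int|\hat\nu|^2e^{-\operatorname{tr}\Xi^*\Sigma\Xi}\,d\Xi,$$
where $\nu$ counts $\mathcal U$.

Multiplying $g$ by a uniform factor in $[1/2,1]$ only increases this integral. We may then replace $(a_1,a_2)$ by a standard Gaussian pair, at a constant cost.

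For centered Gaussian $g$, the expectation $\mathbb Ee^{-\|g^*\Xi\|^2}$ is a negative power of a determinant, and it decreases as the covariance grows. We may therefore set $a_2=0$.

The resulting box is equivalent to $Q_{s-t}$ for the flag $(W',h)$ in $Z$, where $\delta^t=\max(|a_1|,\delta^\beta)$. Values $|a_1|>1$ are dominated by $t=0$. Since $\Pr(|a_1|\le\delta^t)\lesssim\rho^{-t}$, Lemma 4(b) and (18) bound (20) by
$$\rho^{s(u+\beta)+O(\varepsilon)}\max_t\rho^{(T-1)t}\,\mathbb E\sum_{X\in\mathcal U}\mu_{s-t}(X)\lesssim|\mathcal C|\rho^{s(u+\beta)-x_0+O(\varepsilon)}=o(|\mathcal C|).$$
Both kinds of terms are negligible, contradicting (19). ∎
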